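# Hexagons solve the two-dimensional deterministic information bottleneck at high resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The deterministic information bottleneck (DIB) of Strouse and Schwab charges a clustering for its entropy, so small clusters are almost free. Can a mixture of large and small clusters then beat a regular tiling? In quantization theory this question goes back to Zador and Gersho, and to our knowledge it has been open even in the plane. We prove that if $X$ is uniform on a convex polygon of area $V$ with at most six sides, then every discrete representation $T$ with centers $c_t$ satisfies
$$e^{H(T)}\,\mathbb E|X-c_T|^2\ \ge\ \frac{5}{18\sqrt3}\,V .$$
This identifies the planar entropy-coded quantization constant for squared error as that of the regular hexagon. For smooth two-dimensional sources with finitely many labels, we deduce the high-resolution solution of the DIB. Typical optimal clusters become regular hexagons in the Fisher metric, and the optimal cost exceeds that of the original bottleneck by $\log\frac{5\pi e}{18\sqrt3}$ in the limit. The triangular lattice remains optimal on an initial interval of the interpolation from hard to soft clustering. In contrast, for sufficiently high powers of the distance, the entropy-coded constant is strictly smaller than the fixed-rate constant in every dimension $d\ge2$.

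## 1 Introduction

A compressed representation divides the possible signals into groups and records only the group. We can pay for the number of groups, as $k$-means does, or for the average number of bits needed to name one. The second cost suits a memory or a file, where a rarely used name takes almost no space on average.

The information bottleneck (IB) of Tishby, Pereira and Bialek (1999) judges a representation $T$ of $X$ by what it retains about another variable $Y$. Strouse and Schwab (2016) proposed paying for $T$ by its entropy $H(T)$, and found that the resulting encoders are hard clusterings. They gave self-consistent equations for these clusterings and a family of costs leading back to the IB. They also observed numerically that hard clustering gives up little. The equations describe only stationary points, however. They do not say what the best clustering looks like, or exactly how much it gives up.

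The obstacle is an old one. When clusters are small, the loss of relevant information is a squared distance, and the DIB becomes entropy-coded quantization. On the line, equal intervals are asymptotically optimal (Gish and Pierce, 1968). In the plane, hexagons are optimal if we pay for the *number* of clusters (Fejes Tóth, 1972). Under an entropy cost there are new competitors: we could make the main clusters rounder and fill the gaps with many tiny ones. Gersho's (1979) tessellation hypothesis predicts that this never helps.

Here we prove that prediction for squared error in the plane (Theorem 1), and extend it to slightly soft encoders (Theorem 2). We then find the optimal DIB cost and cluster shape for smooth two-dimensional sources at high resolution (Theorem 3). Finally, we show that the prediction fails for high powers of the distance in every dimension above one (Theorem 4).

## 2 The deterministic information bottleneck (DIB) as a quantizer

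We use natural logarithms, and $T$ is always discrete with finite entropy. Subject to the Markov constraint $T\leftrightarrow X\leftrightarrow Y$, the generalized cost of Strouse and Schwab is
$$L_\alpha=H(T)-\alpha H(T|X)-\beta I(T;Y).$$
The DIB is $\alpha=0$ and the IB is $\alpha=1$. Write $D(x,\rho)=D_{\rm KL}[\,p(\cdot|x)\,\|\,\rho\,]$, and let $\rho_t$ be the law of $Y$ given $T=t$. Then
$$L_\alpha+\beta I(X;Y)=H(T)-\alpha H(T|X)+\beta\,\mathbb E D(X,\rho_T).\tag{1}$$

The divergence is locally quadratic, so we first study a flat model. Put
$$A=\frac{18\sqrt3}{5}=6.23538\ldots$$
A regular hexagon of area $a$ has second moment $a^2/A$ about its center.

Let $\mathcal D$ be a convex polygon with at most six sides, or a flat two-dimensional torus, and let $V$ be its area. A *code* is a finite or countable list of centers $c_t\in\mathbb R^2$ and weights $q_t>0$ with $\sum q_t<\infty$. Define
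$$\ell_t(x)=|x-c_t|^2-\log q_t,\qquad \ell^{\alpha}=-\alpha\log\sum_t e^{-\ell_t/\alpha},\qquad \ell^0=\inf_t\ell_t ,$$
$$E_\alpha=\int_{\mathcal D}\ell^\alpha\,dx+A\sum_tq_t .$$
On a torus we repeat the code periodically in the plane. All translates enter $\ell^\alpha$, while sums such as $\sum q_t$ run over one period.

Suppose $X$ is uniform on a polygon $\mathcal D$. Given any encoder $q(t|x)$, set $q_t=V\Pr(T=t)/A$. Gibbs' inequality gives
$$H(T)-\alpha H(T|X)+\mathbb E|X-c_T|^2-\log\frac VA
=\mathbb E\big[\ell_T(X)+\alpha\log q(T|X)\big]\ \ge\ \frac{E_\alpha}{V}-1.\tag{2}$$
Thus a lower bound on $E_\alpha$ applies to every encoder.

## 3 The entropic honeycomb inequality

**Theorem 1.** *Every code satisfies $E_0\ge2V$. Consequently, if $X$ is uniform on a convex polygon of area $V$ with at most six sides, then for every $T$ and all centers $c_t$,*
$$e^{H(T)}\,\mathbb E|X-c_T|^2\ \ge\ \frac{5}{18\sqrt3}\,V.\tag{3}$$

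The constant is sharp for every such polygon, as fine hexagonal tilings show. To obtain (3) from the first assertion, dilate the polygon until $\mathbb E|X-c_T|^2=1$ and apply (2).

We use the following classical result (Fejes Tóth, 1972; see also Gruber, 1999).

**Moment lemma.** *Let $K$ be a convex polygon with at most $n$ sides, and let $K^*$ be a regular $n$-gon of the same area centered at $0$. For nondecreasing $f$,*
$$\int_K f(|x|)\,dx\ge\int_{K^*}f(|x|)\,dx .$$
*If $f$ is strictly increasing, equality requires $K$ to be a rotation of $K^*$ about $0$.*

The classical argument combines this lemma with the fact that cells have at most six sides on average. An entropy cost defeats that argument, because a vanishingly small triangle lowers the average while costing nothing. Our remedy is to leave light clusters out of the tiling altogether. We represent them by a ceiling on the cost of a point. The capped cost is still nondecreasing in the distance, so the moment lemma still applies.

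For a convex $n$-gon $K$, a point $c$ and a weight $q\ge e^{-4}$, define
$$\sigma(K,c,q)=\int_K\Big(\min\{|x-c|^2-\log q,\,4\}-2\Big)dx+Aq+\frac{n-6}{40}.$$

**Lemma 1.** *We have $\sigma\ge0$. If $n\ne6$, then $\sigma\ge0.0007$.*

*Proof.* Take $c=0$ and write $q=e^{2s-2}$, so that $s\ge-1$. The integrand is $\min\{|x|^2-2s,2\}$.

A regular $n$-gon of area $a$ has second moment $a^2/A_n$, where
$$A_n=n\,w(2\pi/n),\qquad w(\theta)=\frac{3\sin\theta}{2+\cos\theta}.$$
We have $w'(0)=1$ and $w''=-6\sin\theta\,(1-\cos\theta)/(2+\cos\theta)^3<0$ on $(0,\pi)$. Hence $A_n<2\pi$. The values we need are
$$A_4=6,\qquad A_5=6.17832\ldots,\qquad A_6=A,\qquad A_7=6.25825\ldots$$

If $s>2$, the integral is at least $-\int_{\mathbb R^2}(2s-|x|^2)_+\,dx=-2\pi s^2$. Since $s^2\le4e^{-2}q$, we get $\sigma\ge2.8q-0.075>1$.

Now let $s\le2$ and $n'=\max(n,4)$. We claim that
$$\sigma\ \ge\ A\big(e^{2s-2}-s_+^2\big)+(A-A_{n'})\,s_+^2+\frac{n-6}{40}.\tag{4}$$
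For $s\le0$ this holds because the integrand is nonnegative. For $s>0$, the moment lemma replaces $K$ by a regular $n'$-gon. The integral over that polygon is a convex function of its area $a$, since its derivative is the mean of the integrand over the boundary. At $a=sA_{n'}$ the squared circumradius is
$$\frac{6s}{2+\cos(2\pi/n')}\le3s\le2s+2 .$$
So the ceiling is inactive up to this area, and there the integral equals $a^2/A_{n'}-2sa$. Its derivative vanishes at $a=sA_{n'}$. By convexity the global minimum is $-s^2A_{n'}$, which proves (4).

The first term of (4) is nonnegative because $e^{s-1}\ge s$. This settles $n=6$.

*Suppose $n\ge7$.* Put $b=A_n-A$. Then $b\le0.048$ and $b\le0.024(n-6)$. For $s\le1$ the first two terms of (4) total at least $-b$. For $s\ge1$ we have $e^{2s-2}\ge s^2+(s-1)^2$, so they total at least
$$A(s-1)^2-bs^2\ \ge\ -\frac{Ab}{A-b}\ \ge\ -1.01\,b .$$
Thus $\sigma\ge(0.025-0.02424)(n-6)\ge0.0007$.

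*Suppose $n\le5$.* Then $A-A_{n'}\ge0.057(6-n)$. For $s\ge0.7$ this gives $\sigma\ge(0.057\cdot0.49-0.025)(6-n)>0.002$. For $0\le s\le0.7$,
$$e^{2s-2}-s^2=(e^{s-1}-s)(e^{s-1}+s)\ge(e^{-0.3}-0.7)\,e^{-1}>0.015 .$$
For $-1\le s\le0$ we have $e^{2s-2}\ge e^{-4}>0.015$. In these last two cases $\sigma\ge0.015A-0.075>0.01$. ∎

*Proof of Theorem 1.* Put $m=\min\{\ell^0,4\}$, and call $t$ *heavy* if $q_t\ge e^{-4}$. There are finitely many heavy indices. Every other index has $\ell_t>4$ everywhere, so it does not affect $m$.

Assign each point to the heavy index with the smallest $\ell_t$, breaking ties in a fixed order. The differences $\ell_t-\ell_{t'}$ are affine. Hence the regions of positive area are convex polygons $K_t$, which we call *cells*.

Let $n_t$ be the number of sides of $K_t$. At any vertex other than a corner of $\mathcal D$, the cell angles average at most $2\pi/3$. The angles of $\mathcal D$ itself also average at most $2\pi/3$. Summing all angles gives $\sum(n_t-2)\pi\le\frac{2\pi}3\sum n_t$, that is, $\sum(n_t-6)\le0$.

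Set $\sigma_t=\sigma(K_t,c_t,q_t)$ if $t$ has a cell. Otherwise set $\sigma_t=Aq_t$ and $|K_t|=0$. Then
$$E_0-2V\ \ge\ \int_{\mathcal D}m\,dx+A\sum_tq_t-2V\ \ge\ \sum_t\sigma_t\ \ge\ 0.\tag{5}$$
If there are no heavy indices, then $m=4$ and (5) is immediate. ∎

The lattice also survives a positive amount of softness. Let $e_\alpha$ be the infimum of $E_\alpha/V$ over triangular lattices of any spacing with equal weights. For cell area $a$ the best weight is $a/A$, so this is a one-variable problem. In particular $e_0=2$.

**Theorem 2.** *There is $\alpha_0>0$ such that, for $0\le\alpha\le\alpha_0$, every code on every flat two-dimensional torus satisfies $E_\alpha\ge e_\alpha V$.*

The proof is in Section 7.2. The same inequality is elementary at $\alpha=1$. With $u=\sum q_t/V$, Jensen's inequality gives
$$E_1/V\ge-\log(\pi u)+Au\ge1+\log(A/\pi).$$
Increasingly fine lattices approach this value, so it equals $e_1$.

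## 4 Comparison of IB and DIB

We call $(X,Y)$ a *smooth two-dimensional source* if the following hold.

- $Y$ takes finitely many values.
- $X$ has a continuous density $p(x)$ on a bounded open set $\Omega\subset\mathbb R^2$, with finite differential entropy $h(X)$.
- The map $x\mapsto\big(\sqrt{p(y|x)}\big)_y$ is $C^1$ and bi-Lipschitz on $\Omega$, with positive entries.

For example, take three labels and let the conditional distribution of $Y$ follow a Dirichlet law. The coordinates $x_y\propto\sqrt{p(y|x)}$ on the open triangle satisfy these conditions.

Let $F(x)$ be the Fisher information matrix of $p(y|x)$. Its eigenvalues are bounded above and away from zero. Put
$$h_F=h(X)+\tfrac12\,\mathbb E\log\det F(X).$$

**Theorem 3.** *Let $(X,Y)$ be a smooth two-dimensional source, and let $\beta\to\infty$.*

*(a) For each fixed $\alpha\in[0,\alpha_0]\cup\{1\}$,*
$$\inf L_\alpha=-\beta I(X;Y)+h_F+\log\frac{\beta}{2A}+e_\alpha-1+o(1).$$
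*In particular,*
$$\inf L_{\rm DIB}-\inf L_{\rm IB}\ \longrightarrow\ \log\frac{5\pi e}{18\sqrt3}.\tag{6}$$

*(b) Take any hard clusterings whose DIB cost is within $o(1)$ of the infimum, and let $S$ be the cluster containing $X$. For every $\delta>0$, with probability tending to one there is a hexagon $S^*$ that is regular and has area $2A/\beta$ in the constant metric $F(X)$, and satisfies*
$$\int_{S\triangle S^*}p\,dx\ \le\ \delta\int_Sp\,dx .$$

The proof is in Section 7.3.

A hard clustering has $H(T)=I(X;T)$. So (6) is also the limiting loss of the best hard clustering under the IB's own cost. It is about $0.3145$ nats, or $0.4537$ bits, for every source in this class.

By part (b), the limiting cluster area does not depend on $p(x)$. The DIB gives frequent inputs shorter names, but does not resolve them more finely.

## 5 Related work

For $X$ uniform on $[0,1]^d$, Zador's two constants (Zador, 1982, reporting work from the 1960s) are
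$$Z^{\rm fix}_{d,r}=\inf\,N^{r/d}\,\mathbb E|X-c_T|^r,\qquad Z^{\rm ent}_{d,r}=\inf\,e^{rH(T)/d}\,\mathbb E|X-c_T|^r .$$
The infima run over quantizers, and $N$ is the number of clusters. Tiling the cube with scaled copies of a quantizer preserves both products, so these are also the high-rate limits.

The two constants agree for $d=1$. Fejes Tóth's theorem gives $Z^{\rm fix}_{2,2}=1/A$ (see also Newman, 1982). For the entropy-coded constant, the best bounds we know of were $1/(2\pi)\le Z^{\rm ent}_{2,2}\le1/A$, from disks and hexagons. Gray and Neuhoff (1998) survey the problem. Theorem 1 gives $Z^{\rm ent}_{2,2}=1/A$. This supplies the planar constant in the high-rate theorem for general densities of Gray, Linder and Li (2002).

The closest work concerns a constraint on $\sum_t\Pr(T=t)^\gamma$ with $\gamma<1$, which is a constraint on Rényi entropy. Bouchitté, Jimenez and Mahadevan (2011) conjectured that the triangular lattice is asymptotically optimal for this family. For squared error, Bourne, Peletier and Theil (2014) treated $\gamma=1/2$, and Bourne and Cristoferi (2021) treated $\gamma\le0.583$. Rényi entropy decreases with its order, so (3) gives the hexagonal constant for every $\gamma<1$ at once.

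Our use of power diagrams, with a multiplier for the number of sides, follows those two papers and Fejes Tóth. They exclude tiny cells by proving a lower bound on the cell size of a minimizer. The ceiling in Lemma 1 replaces that step and applies to every code. The formulation with free weights goes back to Chou, Lookabaugh and Gray (1989).

Hexagonal stability for a fixed number of clusters is due to Gruber (2001) and G. Fejes Tóth (2001). The perturbation argument for Theorem 2 is in the spirit of Theil (2006). The localization in Theorem 3 adapts standard high-resolution methods (Linder and Zamir, 1999; Gray, Linder and Li, 2002), and its $\alpha=1$ case is the familiar tightness of the Shannon lower bound.

Recent advances concern different problems: local crystallization in three dimensions (Aydin and Iacobelli, 2026), optimality among lattices in four (Liu, 2026), and pair energies of unweighted points in the plane (OpenAI, 2026).

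On the bottleneck side, Strouse and Schwab (2017) relate the DIB to geometric clustering, and Asoodeh and Calmon (2020) give general bounds on the DIB curve. Kolchinsky, Tracey and Van Kuyk (2018) study labels that are functions of the input.

## 6 Discussion

We have shown that cheap small clusters cannot improve on the honeycomb for squared error. Fejes Tóth's theorem holds for every increasing function of the distance, so one might expect the same here. That expectation is false.

**Theorem 4.** *For every $d\ge2$ there is $r_0(d)$ such that $Z^{\rm ent}_{d,r}<Z^{\rm fix}_{d,r}$ for all $r\ge r_0(d)$.*

The proof is in Section 7.4. Clusters of equal volume have $H(T)=\log N$, so for these powers no tiling by congruent cells is optimal under an entropy cost. Gersho's hypothesis therefore fails for entropy coding with general powers. In particular, Theorem 1 depends on the loss being used, and is not a formal consequence of the fixed-rate theorem.

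Several questions remain. We have no explicit value for $\alpha_0$, and we do not treat $\alpha_0<\alpha<1$. Theorem 3 is asymptotic and gives no rate. It also does not cover the experiments of Strouse and Schwab, whose conditionals have 32 labels and are not confined to a surface. For squared error in dimension three and above, we do not know whether Zador's constants agree.

## 7 Appendix: remaining proofs

Throughout, $C$ and $c$ denote positive constants whose values may change.

### 7.1 Stability

Call $(K,c,q)$ *$\delta$-regular* if $|q-1|\le\delta$ and $K$ is a hexagon whose vertices lie within $\delta$ of those of a regular hexagon of area $A$ centered at $c$. An index is $\delta$-regular if it has a cell and $(K_t,c_t,q_t)$ is $\delta$-regular.

**Lemma 2.** *For each $\delta>0$ there is $\eta>0$ such that every index that is not $\delta$-regular has $\sigma_t\ge\eta(|K_t|+q_t)$.*

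*Proof.* This is immediate for indices without a cell. For the others, write the integrand of $\sigma$ as $2-(4+\log q-|x-c|^2)_+$. Then
$$\sigma\ge2|K|-\tfrac\pi2(4+\log q)^2+Aq-\tfrac3{40}\ge|K|+q-C .$$
It therefore suffices to show that any sequence with $\sigma\to0$ is eventually $\delta$-regular.

Take $c=0$ along such a sequence. By Lemma 1 and (4), $n=6$ eventually and $q\to1$. The areas are bounded. If the polygons were unbounded, convexity would force their areas inside $\{|x|\le3\}$ to tend to zero along a subsequence. This would give $\sigma\ge A-o(1)$, a contradiction.

Any subsequential limit is thus a convex polygon $K$ with at most six sides and
$$\int_K\min\{|x|^2-2,2\}\,dx=-A .$$
In the proof of (4) the minimizing area is unique, so $|K|=A$ and equality holds in the moment lemma. On the regular hexagon, $|x|^2\le2.4$. We can therefore choose a strictly increasing function of $|x|$ that agrees with the integrand there and lies below it elsewhere. Equality holds for that function too, so $K$ is regular and centered at $0$. ∎

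**Lemma 3.** *Partition a square of area $V$ into clusters $S_t$ with centers $c_t$. Put $q_t=|S_t|/A$ and $\Xi=\sum_t\int_{S_t}\ell_t\,dx-V$. For each small $\delta>0$, apart from clusters of total area at most $C_\delta\,\Xi$, every cluster differs from a regular hexagon of area $A$ by a set of area $O(\delta)$.*

*Proof.* Let $T(x)$ be the index of the cluster containing $x$. Since $A\sum q_t=V$, inequality (5) gives
$$\Xi\ge\int(\ell_{T(x)}-m)\,dx+\sum_t\sigma_t ,$$
and the integrand is nonnegative. By Lemma 2, clusters whose indices are not $\delta$-regular have total area at most $A\Xi/\eta$.

For distinct regular indices $t,t'$, the function $\ell_{t'}-\ell_t$ is affine and nonnegative on $K_t$. Its gradient has length $2|c_t-c_{t'}|\ge1$. It is therefore at least $\delta$ at points of $K_t$ lying at distance at least $\delta$ from the boundary. So the points that lie this deep in a regular cell, but belong to a different regular cluster, have total area at most $\Xi/\delta$.

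It follows that $|K_t\setminus S_t|=O(\delta)$ for all but $C_\delta\Xi$ regular indices. For each regular index, both $K_t$ and $S_t$ have area $A+O(\delta)$, and the claim follows. ∎

### 7.2 Proof of Theorem 2

Let $\alpha>0$ be small. We keep the cells $K_t$ and the function $m$ from Section 3.

**Step 1: nearly regular cells.** Describe a hexagonal cell containing its center by
$$z=(R_1,\dots,R_6,\theta_1,\dots,\theta_6,s).$$
Here $R_j$ are the distances from the center to the vertices, $\theta_j$ are the central angles, and $q=e^{2s-2}$. The angles sum to $2\pi$.

The $j$th central triangle has area $a_j=\frac12R_jR_{j+1}\sin\theta_j$ and second moment
$$\tfrac16a_j\big(R_j^2+R_{j+1}^2+R_jR_{j+1}\cos\theta_j\big)=\tfrac16a_j(R_j-R_{j+1})^2+a_j^2/w(\theta_j).$$
Near the optimal hexagon $z^0$ the ceiling is inactive. Writing $w_j=w(\theta_j)$, we obtain
$$\sigma(z)=\sum_j\Big[\frac{a_j(R_j-R_{j+1})^2}{6}+\frac{(a_j-sw_j)^2}{w_j}\Big]+s^2\Big(A-\sum_jw_j\Big)+A\big(e^{2s-2}-s^2\big).$$
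Every term is nonnegative and vanishes at $z^0$. To second order, the last term controls $s$. The preceding term controls the angles, since $w''(\pi/3)<0$. The bracket then controls the differences and the common value of the $R_j$. Hence $\sigma$ is strongly convex on a small ball $\mathcal N$ about $z^0$.

Call an index *good* if its cell has parameters in $\mathcal N$. Let $N_g$ and $N_b$ count the good cells and the remaining cells in one period.

**Step 2: removing the other indices.** For $x\in K_t$, put
$$G(x)=\alpha\log\Big(1+\sum_{t'\text{ good},\ t'\ne t}e^{(m-\ell_{t'})/\alpha}\Big).$$
If there are no cells, put $G=0$. Every index satisfies $m\le\min\{\ell_{t'},4\}$, so $e^{(m-\ell_{t'})/\alpha}\le e^{4-\ell_{t'}}$. Good centers are separated and have bounded weights, so $G\le C\alpha$. Also,
$$\ell^\alpha\ge m-G-\alpha\sum_{t'\text{ not good}}e^{4-\ell_{t'}},\qquad \int_{\mathbb R^2}e^{4-\ell_{t'}}dx=\pi e^4q_{t'} .$$
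For small $\alpha$, Lemma 2 and (5) now give
$$E_\alpha-2V\ge\sum_{\rm good}\sigma_t+\tfrac12\sum_{\text{not good}}\sigma_t-\int G\,dx .$$
In particular $2-C\alpha\le e_\alpha\le2$, where the upper bound uses $\ell^\alpha\le\ell^0$. On a cell that is not good, $\int_{K_t}G\le\sigma_t/4$ and $\sigma_t\ge c$. Therefore
$$E_\alpha-e_\alpha V\ge\sum_{\rm good}\Big(\sigma_t+(2-e_\alpha)|K_t|-\int_{K_t}G\,dx\Big)+cN_b.\tag{7}$$
We may assume $N_g>0$.

**Step 3: the average hexagon.** A *marked cell* $\xi$ is a good cell together with one of its sides. Read its parameters $z(\xi)$ counterclockwise from that side. Let $\bar z$ be the mean of $z(\xi)$ over one period, and put
$$U=\sum_\xi|z(\xi)-\bar z|^2 .$$
By cyclic symmetry, $\bar z\in\mathcal N$ describes a regular hexagon. We compare the code with the honeycomb built from this hexagon and its weight.

There are two moves on marked cells. The first turns the mark to the next side. The second crosses the marked side if the neighboring cell is good, and otherwise does nothing. The cells meet side to side, because they are the regions on which a minimum of affine functions is attained. So both moves are permutations, and every word $\omega$ in the moves satisfies
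$$\sum_\xi\big(z(\omega\xi)-\bar z\big)=0,\qquad \sum_\xi|z(\omega\xi)-\bar z|^2=U.\tag{8}$$

Fix a large constant $B$. For $k\ge1$, call $\xi$ *$k$-ordered* if, for every word $\omega$ of length at most $6k$, the marked side of $\omega\xi$ borders a good cell and $|z(\omega\xi)-\bar z|\le B^{-k}$. Every marked cell is $0$-ordered.

Since $\sum(n_t-6)\le0$, the cells that are not good have at most $6N_b$ sides in total. By (8) and a union bound,
$$\#\{\xi:\ \xi\text{ is not }k\text{-ordered}\}\le C^k(U+N_b).\tag{9}$$

**Step 4: expansion in rings.** For each cell $v$ in the $k$th ring of the honeycomb, fix a word of length at most $6k$ leading to it. Given parameters for the cells along these words, place each successive cell by matching the midpoint and direction of the crossed side. This defines positions as smooth functions of the parameters, with first and second derivatives bounded by $C^k$. For a $k$-ordered $\xi$, it recovers the actual positions up to a rigid motion.

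When all parameters are within $B^{-k}$ of $\bar z$, the first $k$ rings are within $O(k^2B^{-k})$ of the honeycomb. This error is uniformly small for large $B$, so these cells are distinct.

Let $K$ be the central cell, with index $t$. For $v$ beyond the first ring, put $\lambda_v=\ell_v-\ell_t$. For a first neighbor across side $j$, put
$$\lambda_j(x)=2(h_j+h_j')\operatorname{dist}(x,\text{line of side }j),\qquad x\in K,$$
where $h_j,h_j'$ are the distances from the two centers to that line. For actual cells this also equals $\ell_v-\ell_t$. Set $g_0=0$ and
$$g_k=\int_K\alpha\log\Big(1+\sum_{v\text{ in rings }1,\dots,k}e^{-\lambda_v/\alpha}\Big)dx .$$
We claim that on the above parameter region, for small $\alpha$,
$$\|g_k-g_{k-1}\|_{C^2}\le C\alpha e^{-k^2}.\tag{10}$$

For $k\ge2$, we have $\lambda_v\ge ck^2$ on $K$ for every $v$ in ring $k$. Map the six central triangles affinely to fixed triangles and differentiate under the integral. This gives the bound $C^k\alpha^{-1}e^{-ck^2/\alpha}$, which implies (10).

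For $k=1$, take a fixed smooth partition of unity such that, on the support of its $j$th member, only $\lambda_j$ and $\lambda_{j+1}$ can be small. Use these two affine functions as coordinates $(u,u')$. The domain of integration becomes the fixed quadrant $u,u'\ge0$, and the integrand becomes
$$\alpha\log\big(1+e^{-u/\alpha}+e^{-u'/\alpha}+\zeta\big)$$
times a smooth compactly supported factor independent of $\alpha$. Here $\zeta$ and its first two parameter derivatives are $O(\alpha^{-2}e^{-c/\alpha})$. This proves (10).

If $\xi$ is $k$-ordered and belongs to the cell $K_t$, then
$$\int_{K_t}G\,dx\le g_k+C\alpha e^{-(k+1)^2}.\tag{11}$$
For $k=0$ this is the bound $G\le C\alpha$. For $k\ge1$, note that the honeycomb has side greater than $1.5$, and each good cell contains the disk of radius $1.3$ about its center. So any good center $c_{t'}$ outside the first $k$ rings is at distance at least $1.5k+1.2$ from $K_t$. Hence $\ell_{t'}-\ell_t\ge\frac12|x-c_{t'}|^2$ on $K_t$. Summing over these separated centers gives (11).

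**Step 5: summation.** For each $\xi$, apply (11) with the largest $k$ for which $\xi$ is $k$-ordered, or let $k\to\infty$ if there is no largest. Expand each $g_j-g_{j-1}$ with $j\le k$ to first order about the point where all parameters equal $\bar z$. Then add the constant and linear terms for every $j>k$, at a cost of at most $\alpha C^je^{-j^2}$ each.

Now sum over $\xi$. All linear terms cancel by (8). The quadratic remainders are bounded by (8) and (10). The added terms and the error in (11) are bounded by (9). We obtain
$$\sum_{\rm good}\int_{K_t}G\,dx\le N_g\,g_\infty(\bar z)+C\alpha(U+N_b).$$
Strong convexity gives $\sum_{\rm good}\sigma_t\ge N_g\sigma(\bar z)+cU$. Taylor's theorem gives $\sum_{\rm good}|K_t|\ge N_g|K(\bar z)|-CU$. Substituting into (7),
$$E_\alpha-e_\alpha V\ge N_g\Big[\sigma(\bar z)+(2-e_\alpha)|K(\bar z)|-g_\infty(\bar z)\Big]+(c-C\alpha)(U+N_b).$$
The bracket is the value of $E_\alpha-e_\alpha V$ for one period of the triangular lattice described by $\bar z$. It is nonnegative by the definition of $e_\alpha$. The last term is nonnegative for small $\alpha$. ∎

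### 7.3 Proof of Theorem 3

**Two global estimates.** We have $D(x,\rho)\ge\sum_y\big(\sqrt{p(y|x)}-\sqrt{\rho(y)}\big)^2$. By the bi-Lipschitz assumption, $\{x:D(x,\rho)\le u\}$ has diameter $O(\sqrt u)$. Hence, uniformly in $\rho$,
$$\int_\Omega e^{-\beta D(x,\rho)}dx\le C/\beta.\tag{12}$$

There is also a list of $O(\beta)$ decoders such that every $x$ has $D(x,\rho)\le C/\beta$ for one of them. Cover $\Omega$ by $O(\beta)$ subsets of diameter at most $\beta^{-1/2}$. On each subset, let $u_y$ be the supremum of $\sqrt{p(y|x)}$, and take $\rho(y)\propto u_y^2$. Two uses of $\log v\le v-1$ give
$$D(x,\rho)\le\sum_y\frac{(u_y^2-p(y|x))^2}{u_y^2}\le4\sum_y\big(u_y-\sqrt{p(y|x)}\big)^2\le C/\beta .$$

**Local geometry.** Fix a small $\varepsilon>0$ and a point $x_0$ with $p(x_0)>0$. Write $|\cdot|_0$ for the norm defined by $F(x_0)$. Let $Q$ be a sufficiently small closed square for this norm, centered at $x_0$. Then $p$ and $F$ stay within factors $1\pm\varepsilon$ of their central values on $Q$. Moreover, there is a map $\rho\mapsto c(\rho)\in Q$ such that, for $x,x'\in Q$ and all $\rho$,
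$$D\big(x,p(\cdot|x')\big)\le\tfrac{1+\varepsilon}2|x-x'|_0^2,\qquad D(x,\rho)\ge\tfrac{1-\varepsilon}2|x-c(\rho)|_0^2.\tag{13}$$

To see this, use the Euclidean norm $\|v\|^2=\sum_yv_y^2/p(y|x_0)$. Near $p(\cdot|x_0)$, the divergence is asymptotic to half the squared distance in this norm. Also $\|p(\cdot|x)-p(\cdot|x')\|$ is asymptotic to $|x-x'|_0$. This gives the first bound.

For the second, extend the map $p(\cdot|x)\mapsto x$, $x\in Q$, by Kirszbraun's theorem, which preserves its Lipschitz constant. Then project onto $Q$ to obtain $c(\rho)$. This proves the bound for $\rho$ in a fixed neighborhood of $p(\cdot|x_0)$. Outside that neighborhood the divergence is bounded away from zero, so the bound holds once $Q$ is small enough.

By Vitali's covering theorem, choose finitely many disjoint such squares $Q_i$ with total probability at least $1-\varepsilon$. Let $F_i$ be the Fisher matrix at the center of $Q_i$.

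**Upper bound.** Take any decoders $\rho_t$ and positive numbers $\pi_t$ with $\sum\pi_t\le1$. Under the encoder $q(t|x)\propto(\pi_te^{-\beta D(x,\rho_t)})^{1/\alpha}$, the cost (1) is at most
$$\mathbb E\Big[-\alpha\log\sum_t\big(\pi_te^{-\beta D(X,\rho_t)}\big)^{1/\alpha}\Big].\tag{14}$$
This holds because replacing $\pi_t$ and $\rho_t$ by the true marginals and decoders can only lower the cost. At $\alpha=0$ we use the maximizing index.

Choose a triangular lattice with cell area $a$, weight $a/A$ and $E_\alpha/V\le e_\alpha+\varepsilon$. Rescale $Q_i$ by $\big((1+\varepsilon)\beta F_i/2\big)^{1/2}$, obtaining a square of area $V_i$. At each lattice point in this square, place the corresponding conditional distribution as a decoder, with
$$\pi_t=(1-2\varepsilon)\Pr(X\in Q_i)\,a/V_i .$$
For large $\beta$ these numbers total at most $1-\varepsilon$. Spread a further mass $\varepsilon$ evenly over the global list of decoders.

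The global list bounds the integrand of (14) everywhere by $\log\beta+C+\log(1/\varepsilon)$. At interior points of $Q_i$, (13) bounds it by
$$\ell^\alpha+\log\frac\beta{2A}+\log\frac{\sqrt{\det F(x)}}{p(x)}+O(\varepsilon)+o(1).$$
Here $\ell^\alpha$ is the bounded periodic function of the lattice, evaluated at the rescaled point. Its mean is at most $e_\alpha-1+\varepsilon$. Letting $\beta\to\infty$ and then $\varepsilon\to0$ proves the upper bound in (a).

**Lower bound.** Define an auxiliary variable $J$, conditionally independent of $T$ given $X$. If $X=x\in Q_i$, set $J=i$ with probability $\min_{Q_i}p/p(x)$. In all other cases set $J=0$. Then $\Pr(J=0)=O(\varepsilon)$, and given $J=i\ge1$ the variable $X$ is uniform on $Q_i$. The cost (1) equals
$$I(T;J)+\sum_i\Pr(J=i)\Big[H(T|J=i)-\alpha H(T|X,J=i)+\beta\,\mathbb E\big(D(X,\rho_T)\mid J=i\big)\Big].\tag{15}$$

Let $h_{F,i}$ denote $h_F$ computed given $J=i$. For $i\ge1$, rescale $Q_i$ by $\big((1-\varepsilon)\beta F_i/2\big)^{1/2}$ and use (13) and (2). Repeating a code periodically only lowers $\ell^\alpha$, so the bound $E_\alpha\ge e_\alpha V$ applies to the square. The $i$th bracket is therefore at least
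$$h_{F,i}+\log\frac\beta{2A}+e_\alpha-1-O(\varepsilon).\tag{16}$$
For $i=0$, the entropy terms in the bracket total at least $I(X;T|J=0)$. Gibbs' inequality and (12) then bound the bracket below by $h_{F,0}+\log\beta-C$. Also,
$$\sum_i\Pr(J=i)\,h_{F,i}=h_F-I(X;J).$$

By the upper bound, we need only consider encoders for which (1) is $O(\log\beta)$. For these, $\mathbb ED(X,\rho_T)\to0$, so $\rho_T\to p(\cdot|X)$ in probability. Mutual information is lower semicontinuous, and $p(\cdot|X)$ determines $X$. Thus
$$\liminf I(T;J)\ge\liminf I(\rho_T;J)\ge I(X;J).$$
Substituting into (15) and letting $\varepsilon\to0$ proves (a). The values of $e_0$ and $e_1$ give (6).

**Cluster shape.** For a hard clustering at $\alpha=0$, we can add $\Xi_i/V_i$ to the lower bound (16). Here $V_i$ is the area of the square as rescaled for that bound, and $\Xi_i$ is its excess from Lemma 3. Asymptotic optimality therefore implies
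$$\sum_{i\ge1}\Pr(J=i)\,\Xi_i/V_i\le O(\varepsilon)+o(1).$$
By Lemma 3, outside an event of probability $C_\delta\varepsilon+o(1)$, we have $J\ge1$ and the rescaled set $S\cap Q_J$ is within area $O(\delta)$ of a regular hexagon of area $A$.

It remains to control the part of $S$ outside $Q_J$. Let $J'$ be the index of the square containing $X$, or $0$ if there is none. The semicontinuity argument gives $H(J'|T)\to0$. So the fraction of the probability of $S$ lying outside the square that contains $X$ tends to zero in probability.

Finally, $p$ and $F$ vary by factors $1+O(\varepsilon)$ near each square. A linear map within $O(\varepsilon)$ of the identity therefore makes the hexagon regular with area $2A/\beta$ for $F(X)$. The total relative error is $O(\delta+\varepsilon)+o(1)$. Letting $\varepsilon\to0$ with $\delta$ fixed and arbitrary proves (b). ∎

### 7.4 Proof of Theorem 4

Let $N(L)$ be the least number of unit balls covering $[0,L]^d$, and put $\nu=\inf_LN(L)/L^d>0$. Constants here depend only on $d$. We show that
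$$\sup_{r>0}\,(Z^{\rm ent}_{d,r})^{d/r}<\nu\le\liminf_{r\to\infty}\,(Z^{\rm fix}_{d,r})^{d/r}.$$

**The right inequality.** Fix $0<\delta<1/2$, and take a quantizer with $N$ centers and error $\mathbb E|X-c_T|^r=u^r$. By tiling, we may assume $u\le1-2\delta$. Dilate the cube to side $L=(1-2\delta)/u\ge1$. By Markov's inequality, the fraction of the cube farther than $1-\delta$ from all centers is at most $\big(\frac{1-2\delta}{1-\delta}\big)^r$.

Among the points of the cube farther than $1$ from all centers, choose a maximal $1$-separated set. The $\delta$-balls about these points are disjoint and stay farther than $1-\delta$ from all centers. Each has at least a fraction $2^{-d}$ of its volume in the cube. Adding the chosen points produces a covering by unit balls, so
$$\nu\le\frac{Nu^d}{(1-2\delta)^d}+C\delta^{-d}\Big(\frac{1-2\delta}{1-\delta}\Big)^r .$$
Take the infimum over quantizers, then let $r\to\infty$ and $\delta\to0$.

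**The left inequality.** Take a minimal covering with $N(L)/L^d\le(1+\varepsilon)\nu$, where $\varepsilon\le1$. Each unit cube contains at most $C$ centers, since otherwise we could replace them by a smaller covering of the cube's $1$-neighborhood. So each Voronoi cell in $[0,L]^d$ has a bounded number of facets, and hence at most $C$ vertices $v_j$. Each cell lies in the unit ball about its center $c$.

Fix a small $\tau>0$. Suppose a point $x$ of the cell has $|x-c|>1-\tau$, and write it as a convex combination $x=\sum\mu_jv_j$. Then
$$\sum_j\mu_j|v_j-x|^2=\sum_j\mu_j|v_j-c|^2-|x-c|^2\le2\tau .$$
So $x$ lies within $\sqrt{2\tau}$ of a vertex, and also in a spherical shell of thickness $\tau$. Such points occupy volume at most $C\tau^{(d+1)/2}\le C\tau^{3/2}$ per cell.

Split these points off into one new cluster for each vertex of each cell. Every cluster now has radius at most $1-\tau$. The new clusters have total probability at most $C\tau^{3/2}$, and there are at most $C$ of them per cell. Hence
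$$H(T)\le\log N(L)+C\tau^{3/2}\log(1/\tau).$$
For every $r$ it follows that
$$(Z^{\rm ent}_{d,r})^{d/r}\le(1+\varepsilon)\,\nu\,(1-\tau)^d\exp\big(C\tau^{3/2}\log(1/\tau)\big).$$
Choosing first $\tau$ and then $\varepsilon$ small makes the right side less than $\nu$. ∎
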